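# A SHORT CONVERGENCE ANALYSIS OF LEŠAJA'S LONG-STEP HOMOGENEOUS INTERIOR-POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short, self-contained proofs of both convergence theorems of Lešaja (2002) for a long-step homogeneous algorithm for nonlinear complementarity problems. As in that paper, the homogenized map is assumed to be a $P_*(\kappa)$-function satisfying a scaled Lipschitz condition. Euler's identity removes the residual from the Newton system, and the iteration bound then follows from a one-step computation. The factor $(1+4\kappa)^3$ in the bound improves to $1+2\kappa$, and a factor depending on the starting point disappears. If a strictly complementary solution exists and centering is switched off once the gap is small enough, the gap tends to zero with Q-order (in the logarithmic sense) and R-order at least 2, and the iterates converge with R-order at least 2. No submatrix of the Jacobian is assumed to be nonsingular.

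**Keywords:** Nonlinear complementarity, $P_*$-function, homogeneous model, wide neighborhood, error bound, order of convergence.

## 1. INTRODUCTION

Interior-point methods for the nonlinear complementarity problem (NCP) are usually analyzed under two kinds of hypotheses. One is monotonicity or a relaxation of it, such as the $P_*(\kappa)$ property of Kojima et al. [4], studied for nonlinear maps by Jansen et al. [3]. The other limits the error of linearization, as does the scaled Lipschitz condition of Potra and Ye [7]. For monotone problems, Andersen and Ye [1] introduced a homogeneous model that needs no feasible starting point.

Lešaja [5] analyzed a long-step algorithm for this model when the homogenized map is a $P_*(\kappa)$-function satisfying a scaled Lipschitz condition. His main results are an iteration bound [5, Theorem 4.8] and convergence of order 2 for a final affine-scaling phase started at a small gap [5, Theorem 5.8]. The second result builds on Sun and Zhao [8] and Ye and Anstreicher [12]. It also assumes a strictly complementary solution and the nonsingularity of a submatrix of the Jacobian.

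We reprove both results. In [5] the residual is treated as a perturbation of the Newton system, which calls for an imported estimate for perturbed systems, a bound on the iterates and a bound on the scaled residual. One substitution makes all three unnecessary for the global result (Theorem 4.1). For the local result (Theorem 5.6) we compare the Newton step with the step to a nearby solution. The scaled Lipschitz condition itself supplies that solution, so the nonsingularity assumption can be dropped. This matters because homogeneity forces the submatrix to be singular at the limit point (Remark 5.7).

Several ingredients are known. The substitution in Lemma 3.3 occurs in the orthogonality computations for homogeneous methods; see Xu et al. [11] and [1]. Lemma 3.2 is the standard estimate of [4]. Ma et al. [6] recently found a sharp operator-norm form of it, as well as a better dependence on $\kappa$ for a different algorithm in the linear case. Lemma 5.2 condenses three lemmas of [5] and goes back to Güler and Ye [2], and the final recursion is that of [5, 8]. Wright and Ralph [10] proved superlinear convergence for monotone problems that are linear or have a nondegenerate solution, and Tseng [9] used error bounds to handle nonisolated solutions. We know of no earlier derivation of the error bound (Lemma 5.4) from the scaled Lipschitz condition. Everything we use is proved below.

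Sections 2 and 3 describe the model and the algorithm. Sections 4 and 5 treat global and local convergence.

## 2. PROBLEM

Let $f:\mathbb R^n_+\to\mathbb R^n$ be a $C^1$ function. The problem is to find $y$ with
$$(NCP)\qquad y\ge0,\quad f(y)\ge0,\quad y^Tf(y)=0 .$$
Put $m=n+1$. On $\Omega=\{x=(y,\tau):y\ge0,\ \tau>0\}\subset\mathbb R^m$ define, following [1],
$$\psi(y,\tau)=\bigl(\tau f(y/\tau),\,-y^Tf(y/\tau)\bigr).$$
This map is $C^1$, is homogeneous of degree 1, and satisfies $x^T\psi(x)=0$. Differentiating the last two properties gives
$$\nabla\psi(x)\,x=\psi(x),\qquad \nabla\psi(x)^Tx=-\psi(x).\tag{2.1}$$

The homogeneous problem (HNCP) asks for $x\in\Omega$ with $s=\psi(x)\ge0$. For such a point $x_is_i=0$ for all $i$, and $y/\tau$ solves NCP. A pair $(x,s)>0$ is an *$\varepsilon$-approximate solution* of HNCP if $x^Ts\le\varepsilon$ and $\|s-\psi(x)\|\le\varepsilon$.

As in [5], we assume throughout that **$\psi$ is a $P_*(\kappa)$-function** for some $\kappa\ge0$. This means that for all $x,x'>0$ the numbers $p_i=(x_i-x_i')(\psi_i(x)-\psi_i(x'))$ satisfy
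$$\sum_i p_i\ge-4\kappa\sum_i\max\{p_i,0\}.\tag{2.2}$$
By continuity this holds for all $x,x'\in\Omega$. Taking $x'=x+th$, dividing by $t^2$ and letting $t\to0$ shows that (2.2) also holds for $p_i=h_i(\nabla\psi(x)h)_i$, where $x>0$ and $h\in\mathbb R^m$.

The next assumption is used only in Section 5.

**Existence of a strictly complementary solution (ESCS).** NCP has a solution $y^*$ with $y^*+f(y^*)>0$.

We write $e$ for the vector of ones, and $X,S$ for the diagonal matrices of $x,s$. The error of linearization is
$$R(x,h)=\psi(x+h)-\psi(x)-\nabla\psi(x)h .$$

## 3. ALGORITHM

For $(x,s)>0$ put $\mu=x^Ts/m$, $r=s-\psi(x)$ and $M=\nabla\psi(x)$. The iterates are kept in the wide neighborhood
$$\mathcal N(\beta)=\{(x,s)>0:\ Xs\ge\beta\mu e\}.$$
The following is Algorithm 3.5 of [5], with the choice $\eta=1-\gamma$ under which it is analyzed there.

**Algorithm 3.1**

**I** (Initialization) Choose $\varepsilon>0$, $\beta,\gamma\in(0,1)$ and $(x^0,s^0)\in\mathcal N(\beta)$. Put $\eta=1-\gamma$.

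**S** (Step) At $(x,s)=(x^k,s^k)$ solve
$$M\Delta x-\Delta s=\eta r,\qquad S\Delta x+X\Delta s=\gamma\mu e-Xs,\tag{3.1}$$
and put
$$x(\theta)=x+\theta\Delta x,\qquad s(\theta)=\psi(x(\theta))+(1-\eta\theta)r.\tag{3.2}$$
Call $\theta\in(0,1)$ *admissible* if $x(\theta)>0$ and $(x(\theta),s(\theta))\in\mathcal N(\beta)$. The next iterate is $(x(\theta_k),s(\theta_k))$, where $\theta_k$ is the largest admissible step.

**T** (Termination) Stop at an $\varepsilon$-approximate solution. Otherwise repeat S.

Each convergence proof below exhibits an interval of admissible steps. We use only that $\theta_k$ is admissible and at least as long as these, so any such step may be taken if there is no largest one.

**Lemma 3.2.** *Let $(x,s)>0$ and $(S+XM)u=a$. Put $\Lambda=(1+2\kappa)\sum_i a_i^2/(x_is_i)$. Then*
$$\sum_i\frac{s_i}{x_i}u_i^2\le\Lambda,\qquad \sum_i|u_i(Mu)_i|\le\frac\Lambda2 .$$
*In particular, $S+XM$ is nonsingular and (3.1) has a unique solution.*

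**Proof:** Let $v=Mu$ and $q_i=\frac{s_i}{x_i}u_i^2+\frac{x_i}{s_i}v_i^2\ge2|u_iv_i|$. Then $a_i^2/(x_is_i)=q_i+2u_iv_i\ge4u_iv_i$. Hence (2.2) gives $u^Tv\ge-\kappa\sum_ia_i^2/(x_is_i)$, and so $\sum_iq_i\le\Lambda$. Both bounds follow, and $a=0$ forces $u=0$. ♦

The next lemma removes the residual. Up to a scalar factor, the algorithm moves along a direction whose equation does not contain $r$.

**Lemma 3.3.** *Let $\gamma\in[0,1)$, $\eta=1-\gamma$ and $u=\Delta x+\eta x$. Then*
$$(S+XM)u=\gamma\mu e+(1-2\gamma)Xs.\tag{3.3}$$
*For $\theta\in(0,1)$ put $t=\theta/(1-\eta\theta)$, so that $1-\eta\theta=1/(1+\eta t)$. Then, whenever $x(\theta)>0$ or equivalently $x+tu>0$,*
$$x(\theta)=\frac{x+tu}{1+\eta t},\qquad s(\theta)=\frac{s+tMu+R(x,tu)}{1+\eta t},\tag{3.4}$$
*and the residual and the gap of this pair are*
$$r(\theta)=(1-\eta\theta)r,\qquad \mu(\theta)=(1-\eta\theta)\mu.\tag{3.5}$$

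**Proof:** By (2.1), $Mx=s-r$. The first equation of (3.1) therefore reads $Mu=\Delta s+\eta s$, and the second becomes (3.3). Next, $x(\theta)=(1-\eta\theta)(x+tu)$, so homogeneity gives $s(\theta)=(1-\eta\theta)(\psi(x+tu)+r)$. This is (3.4).

The formula for $r(\theta)$ is (3.2). Since $x^T\psi(x)=0$, every pair satisfies $m\mu=r^Tx$. By (2.1) and (3.3), $r^Tu=s^Tu+x^TMu=\eta m\mu$. Thus $r^T\Delta x=0$, and $m\mu(\theta)=r(\theta)^Tx(\theta)=(1-\eta\theta)m\mu$. ♦

## 4. GLOBAL CONVERGENCE

From now on $\psi$ satisfies the smoothness condition of [5]. We need it for only one value of $\alpha$, and $\nu$ is the number denoted there by $v_\psi(\alpha)$.

**Scaled Lipschitz condition (SLC).** There are $\alpha\in(0,1)$ and $\nu\ge0$ such that
$$\|XR(x,h)\|_\infty\le\nu\,|h^T\nabla\psi(x)h|$$
whenever $x>0$ and $|h_i|\le\alpha x_i$ for all $i$.

Applying this at $x+te$ and letting $t\downarrow0$ extends it to all $x\in\Omega$. Put
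$$\bar\nu=1+(1+\alpha)\nu,\qquad L=(1+2\kappa)\,m\max\Bigl\{1,\ 1-2\gamma+\frac{\gamma^2}{\beta}\Bigr\},\qquad
\bar t=\min\Bigl\{\frac{\gamma(1-\beta)}{\bar\nu L},\ \alpha\sqrt{\frac\beta L}\Bigr\}.$$

**Theorem 4.1.** *Let $\psi$ be a $P_*(\kappa)$-function satisfying SLC. Then the iterates of Algorithm 3.1 satisfy*
$$\mu_k\le(1+\eta\bar t)^{-k}\mu_0,\qquad r^k=(\mu_k/\mu_0)\,r^0 .$$
*In particular, if $\gamma\le2\beta$ and $2\sqrt\beta\le\alpha$, then $(x^k,s^k)$ is an $\varepsilon$-approximate solution of HNCP as soon as*
$$k\ \ge\ \frac{2\,\bar\nu\,(1+2\kappa)(n+1)}{\eta\gamma(1-\beta)}\ \ln\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}{\varepsilon}.\tag{4.1}$$

**Proof:** Let $(x,s)\in\mathcal N(\beta)$ and $0<t\le\bar t$, and note that $\bar t<1$. We show that $\theta=t/(1+\eta t)$ is admissible. The right-hand side $a$ of (3.3) satisfies
$$\sum_i\frac{a_i^2}{x_is_i}=\gamma^2\mu^2\sum_i\frac1{x_is_i}+(1-2\gamma)m\mu\le\Bigl(\frac{\gamma^2}\beta+1-2\gamma\Bigr)m\mu .$$
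So Lemma 3.2 applies with $\Lambda\le L\mu$. Its first bound gives $(u_i/x_i)^2\le L/\beta$, whence $|tu_i|\le\alpha x_i$. Thus $x(\theta)>0$, and SLC applies to $h=tu$. Together with the second bound, it gives
$$\bigl|t^2u_i(Mu)_i+(x_i+tu_i)R_i(x,tu)\bigr|\le t^2\bar\nu\sum_j|u_j(Mu)_j|\le t^2\bar\nu L\mu\le t\gamma(1-\beta)\mu .$$
Multiplying the two formulas in (3.4), we obtain
$$\begin{aligned}(1+\eta t)^2x_i(\theta)s_i(\theta)&\ge x_is_i+ta_i-t\gamma(1-\beta)\mu\\
&=\bigl(1+(1-2\gamma)t\bigr)x_is_i+t\gamma\beta\mu\ \ge\ (1+\eta t)\beta\mu .\end{aligned}$$
By (3.5) this says $x_i(\theta)s_i(\theta)\ge\beta\mu(\theta)$, so $\theta$ is admissible. The first assertion now follows from (3.5).

If $\gamma\le2\beta$, then $L=(1+2\kappa)m$. If also $2\sqrt\beta\le\alpha$, then $\alpha\sqrt{\beta/L}\ge\gamma/L$, so $\bar t=\gamma(1-\beta)/(\bar\nu L)$. Since $\ln(1+\eta\bar t)\ge\eta\bar t/2$, we get (4.1). ♦

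The two restrictions preceding (4.1) are those of [5, (4.27), (4.35)]. The step guaranteed in [5, (4.37)] leads to a bound of the form (4.1) with $\bar\delta(1+4\kappa)^3$ in place of $1+2\kappa$, where $\bar\delta\ge1$ depends on the starting point. The factor $1/(\eta\gamma(1-\beta))$ is absorbed there in the $O$-symbol. Thus Theorem 4.1 contains [5, Theorem 4.8].

**Remark 4.2.** Both bounds are expressed through the SLC constant of $\psi$. For completeness we recall from [1] why $\psi$ satisfies SLC if $f$ does, say with constants $\alpha_f,\nu_f$. Let $\alpha=\alpha_f/(2+\alpha_f)$. By homogeneity take $x=(y,1)$, and write $x+h=\lambda(y+d,1)$. Then $\lambda\ge1-\alpha$ and $|d_i|\le\alpha_fy_i$. With $q=d^T\nabla f(y)d$ and $w=f(y+d)-f(y)-\nabla f(y)d$, the identities (2.1) give
$$h^TMh=\lambda^2q,\qquad R(x,h)=\lambda\bigl(w,\,-q-(y+d)^Tw\bigr).$$
So $\nu=(1+2n\nu_f)/(1-\alpha)$ is always valid. The factor $n$ drops out if the condition on $f$ is stated in the $\ell_1$ norm.

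## 5. LOCAL CONVERGENCE

As in [5, Algorithm 5.4], centering is switched off at an iteration $K$ where the gap is small, and from then on the neighborhood is slowly enlarged. We disregard the termination test.

**Algorithm 5.1**

For $k<K$ perform step S of Algorithm 3.1. For $k\ge K$ perform it with $\gamma=0$, $\eta=1$, and with $\mathcal N(\beta_{k+1})$ in place of $\mathcal N(\beta)$, where
$$\beta_K=\beta,\qquad\beta_{k+1}=\beta_k-\pi_k,\qquad\pi_k=\beta/3^{\,k-K+1}.$$

A sequence $a_k\to0$ has *R-order at least 2* if $|a_k|\le cb^{2^k}$ for some $c>0$ and $b\in(0,1)$. If it is positive, it has *Q-order at least 2* if $\liminf\,\ln a_{k+1}/\ln a_k\ge2$. These are the properties derived in [5, (5.54), (5.59)].

Assume ESCS. Put $x^*=(y^*,1)$ and $s^*=\psi(x^*)=(f(y^*),0)$. The sets $B=\{i:x_i^*>0\}$ and $N=\{i:s_i^*>0\}$ partition $\{1,\dots,m\}$, and $m\in B$. Since $\sum_{k\ge K}\pi_k=\beta/2$, (3.5) shows that for every choice of $K$ all iterates lie in
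$$\mathcal P=\{(x,s)\in\mathcal N(\beta/2):\ \mu\le\mu_0,\ r=(\mu/\mu_0)r^0\}.$$
Unless stated otherwise, constants in this section, including those in $O(\cdot)$, depend only on the problem, on $\beta$ and on $(x^0,s^0)$. For example, $r=O(\mu)$ on $\mathcal P$.

**Lemma 5.2.** *The set $\mathcal P$ is bounded. On it, $x_N$ and $s_B$ are $O(\mu)$, and the components of $x_B$ and $s_N$ are bounded away from zero.*

**Proof:** By (2.2), if all $p_i\le c\mu$ with $c\ge0$, then all $p_i\ge-(1+4\kappa)mc\mu$. We use this twice.

First take $x'=\lambda x^0$ with $\lambda=\mu/\mu_0$. Then $\psi(x)-\psi(x')=s-\lambda s^0$, so
$$p_i=O(\mu)-\lambda(x_is_i^0+s_ix_i^0).$$
The subtracted term is nonnegative, and is therefore $O(\mu)$. Hence $x$ and $s$ are bounded.

Next take $x'=x^*$. Then
$$p_i=(x_i-x_i^*)(s_i-s_i^*-r_i)=O(\mu)-(x_is_i^*+s_ix_i^*),$$
and in the same way $x_N$ and $s_B$ are $O(\mu)$. The lower bounds follow from $x_is_i\ge\beta\mu/2$. ♦

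We can therefore fix a box $\Gamma=\{x\ge0:\ x_B\ge\phi e,\ x\le\vartheta e\}$, with $\phi>0$, that contains $x^*$ and every nonnegative vector within distance $\phi$ of an $x$ with $(x,s)\in\mathcal P$. It is a compact convex subset of $\Omega$, so $\nabla\psi$ is bounded and $\psi$ is Lipschitz on $\Gamma$.

**Lemma 5.3.** *If $x>0$ and $x,x+h\in\Gamma$, then $R(x,h)=O(\|h\|)$ and $R_B(x,h)=O(\|h\|^2)$.*

**Proof:** The first bound holds because $\nabla\psi$ is bounded. For the second, let $g(t)=\psi_B(x+th)$ and $T<1$. The points $x+th$ with $t\in[0,T]$ form a compact set of positive vectors in $\Gamma$. So for all sufficiently close $t,t'\in[0,T]$, SLC gives
$$\|g(t')-g(t)-(t'-t)g'(t)\|\le c\,(t'-t)^2\|h\|^2,$$
with $c$ independent of $x$, $h$ and $T$. Exchanging $t$ and $t'$ and adding gives $\|g'(t')-g'(t)\|\le2c|t'-t|\,\|h\|^2$. By subdivision, $\|g'(t)-g'(0)\|\le2ct\|h\|^2$ for all $t\in[0,1)$. Now integrate over $[0,1]$. ♦

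The following error bound replaces the nonsingularity assumption of [5].

**Lemma 5.4.** *Let $Z=\{z\in\Gamma:\ z_N=0,\ \psi_B(z)=0\}$. Then $\operatorname{dist}(x,Z)=O(\mu)$ on $\mathcal P$.*

**Proof:** The set $Z$ is compact and contains $x^*$. Suppose that $\operatorname{dist}(x,Z)/\mu\to\infty$ along a sequence in $\mathcal P$. Then $\mu\to0$, and we may assume $x\to\bar x$. In the rest of this proof constants may depend on $\bar x$. Since $x_N$ and $\psi_B(x)=s_B-r_B$ are $O(\mu)$, we have $\bar x\in Z$.

Let $A=\nabla\psi(\bar x)_{BB}$. For all sufficiently small $d\in\mathbb R^B$, SLC at $\bar x$ with $h_B=d$, $h_N=0$ gives
$$\|\psi_B(\bar x_B+d,0)-Ad\|\le c\,|d^TAd|\le\tfrac12\|Ad\|.\tag{5.1}$$
Take $d=x_B-\bar x_B$, which tends to zero. As $\psi_B(x_B,0)=\psi_B(x)+O(\|x_N\|)=O(\mu)$, (5.1) yields $Ad=O(\mu)$. The orthogonal projection $d'$ of $d$ onto $\ker A$ therefore satisfies $d-d'=O(\mu)$.

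Put $z=(\bar x_B+d',0)$, so that $z-x=O(\mu)$. Far enough along the sequence $z\in\Gamma$, and (5.1) applied to $d'$ gives $\psi_B(z)=0$. Thus $z\in Z$, a contradiction. ♦

**Lemma 5.5.** *There is a constant $C\ge1$ such that, for $(x,s)\in\mathcal P$, $\gamma=0$ and $0<\theta\le1-C\mu$, we have $x(\theta)>0$ and*
$$\|(x(\theta),s(\theta))-(x,s)\|\le C\mu,\qquad\|X(\theta)s(\theta)-(1-\theta)Xs\|_\infty\le C\mu^2 .$$

**Proof:** Choose $z\in Z$ with $h=z-x=O(\mu)$. For $\gamma=0$, (3.1) gives $(S+XM)\Delta x=-X\psi(x)$. Hence
$$(S+XM)(h-\Delta x)=Sh+X(\psi(x)+Mh)=:a .$$
Since $\psi_B(z)=0$ and $h_N=-x_N$,
$$a_i=s_ih_i-x_iR_i(x,h)\quad(i\in B),\qquad a_i=x_i\bigl((Mh)_i-r_i\bigr)\quad(i\in N).$$
By Lemmas 5.2 and 5.3, $a=O(\mu^2)$. So Lemma 3.2 applies with $\Lambda=O(\mu^3)$. As $x_i/s_i=x_i^2/(x_is_i)=O(1/\mu)$, it yields $h-\Delta x=O(\mu)$. Therefore $\Delta x$ and $\Delta s=M\Delta x-r$ are $O(\mu)$.

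Now let $C$ be large, so that $\mu\le1/C$ is small. Then $\|x(\theta)-x\|<\phi$, and so $x_B(\theta)>0$. For $i\in N$, (3.1) gives $x_i(\theta)=x_i(1-\theta-\theta\Delta s_i/s_i)$. This is positive because $\Delta s_i/s_i=O(\mu)$ and $1-\theta\ge C\mu$. Hence $x(\theta)>0$ and $x(\theta)\in\Gamma$.

Finally, (3.1) and (3.2) give $s(\theta)=s+\theta\Delta s+R(x,\theta\Delta x)=s+O(\mu)$ and
$$x_i(\theta)s_i(\theta)-(1-\theta)x_is_i=\theta^2\Delta x_i\Delta s_i+x_i(\theta)R_i(x,\theta\Delta x).$$
By Lemma 5.3 the last product is $O(1)\,O(\mu^2)$ for $i\in B$ and $O(\mu)\,O(\mu)$ for $i\in N$. Enlarging $C$ completes the proof. ♦

**Theorem 5.6.** *Let $\psi$ be a $P_*(\kappa)$-function satisfying SLC, and let ESCS hold. Run Algorithm 5.1 with any $K$ such that $\mu_K\le\beta/(18C)$; by Theorem 4.1, every sufficiently large $K$ qualifies. Then*

(i) *$\mu_k\to0$ with Q-order and R-order at least 2;*

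(ii) *$(x^k,s^k)$ converges with R-order at least 2 to a strictly complementary solution $(\bar x,\bar s)$ of HNCP, and $\bar x=(\bar y,\bar\tau)$ yields the strictly complementary solution $\bar y/\bar\tau$ of NCP.*

**Proof:** (i) For $k\ge K$ put $\omega_k=3C\mu_k/\pi_k$, so that $\omega_K\le\frac12$. Suppose $\omega_k\le\frac12$. For $0<\theta\le1-C\mu_k/\pi_k$, Lemma 5.5 gives $x(\theta)>0$ and
$$x_i(\theta)s_i(\theta)\ge(1-\theta)\beta_k\mu_k-C\mu_k^2\ge(1-\theta)(\beta_k-\pi_k)\mu_k=\beta_{k+1}\mu(\theta).$$
These steps are therefore admissible, and
$$\mu_{k+1}\le C\mu_k^2/\pi_k,\qquad\text{that is,}\qquad\omega_{k+1}\le\omega_k^2.\tag{5.2}$$
By induction $\mu_k\le\omega_k\le2^{-2^{k-K}}$, which gives the R-order. Also, by (5.2),
$$\frac{\ln\mu_{k+1}}{\ln\mu_k}\ge2-\frac{\ln(C/\pi_k)}{|\ln\mu_k|}.$$
In the last fraction the numerator grows linearly in $k$ and the denominator at least exponentially. This gives the Q-order.

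(ii) By Lemma 5.5, the steps from the $k$-th onward have total length at most $C\sum_{j\ge k}\omega_j\le2C\omega_k$. So the iterates converge to some $(\bar x,\bar s)$ with R-order at least 2. By Lemma 5.2, $\bar x_B>0$, $\bar s_N>0$, $\bar x_N=0$ and $\bar s_B=0$. In particular $\bar\tau>0$, and $r^k\to0$ gives $\bar s=\psi(\bar x)$. ♦

This proves [5, Theorem 5.8] with one hypothesis fewer. We close with two remarks on its statement, neither of which is used above.

**Remark 5.7.** The omitted hypothesis requires $\nabla\psi_{BB}$ to be nonsingular on a compact set containing the iterates, and hence at $\bar x$. But (2.1) gives $\nabla\psi(\bar x)_{BB}\,\bar x_B=\psi_B(\bar x)=0$ with $\bar x_B>0$. That hypothesis is thus incompatible with the others, and it has to be removed for the theorem to apply to any problem.

**Remark 5.8.** The Q-order in (i) gives $\mu_{k+1}=O(\mu_k^{\,p})$ for every $p<2$. For this algorithm it cannot in general be sharpened to $p=2$, the form of the definition in [5, (5.1)]. Take $n=1$, $f\equiv1$, $x^0=(1,1)$ and $s^0=(2,2)$. Then $\psi(x)=(x_2,-x_1)$, the hypotheses of Theorem 5.6 hold, and $r^0=(1,3)$. For $\gamma=0$, solving (3.3) and using Lemma 5.2 gives
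$$u_1u_2=\frac{(x_1s_1)(x_2s_2)\,r_1r_2}{(x_1x_2+s_1s_2)^2}\ge c\mu^2$$
with $c>0$. By (3.4), $x_2(\theta)s_2(\theta)=(1-\theta)x_2s_2-\theta^2u_1u_2$. So the positive ratio $x_2s_2/\mu$ falls by at least $c\,\theta_k^2\mu_k^2/\mu_{k+1}$ at each step $k\ge K$. Since $\theta_k\to1$, it follows that $\mu_{k+1}/\mu_k^2\to\infty$.
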